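# COMMON FUNCTIONAL PRINCIPAL COMPONENTS FROM TWO OR MORE OBSERVATIONS PER CURVE

Claude

*Autonomous unpublished manuscript*

Benko, Härdle and Kneip (2009) introduced bootstrap tests of whether two samples of random functions share an eigenfunction or an eigenspace. For $n$ curves, each observed with noise at $T$ random points, their justification needs $T\gg n^{5/8}$. We construct a bootstrap test for every $T\ge2$ that is at most polynomial in $n$. We assume a fixed eigengap, uniformly integrable fourth powers of the observations, a uniform design, and Sobolev smoothness $s$ of the leading eigenfunctions. The remaining parts of the two covariance operators may differ and need not be smooth. For $s>1/4$ the test attains the separation rate $n^{-1/2}+(nT)^{-2s/(4s+1)}$, which we show to be minimax. Its level is then asymptotically exact, under a nondegeneracy condition needed only for dense designs. For $s\le1/4$ we find the minimax rate up to a factor $n^{o(1)}$. It contains a third term, $(nT^2)^{-s}$. The results on level and power extend to an unknown design density that is bounded below, if the curves are mean square Hölder of order greater than $1/2$.

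**1. Introduction.** Functional principal component analysis describes a sample of random curves by a few eigenfunctions of its covariance operator. With two samples, one wants to know whether the same functions will serve for both, even though the variances of the scores and the remaining components may differ. This is the hypothesis of common functional principal components.

Theorem 3 of Benko, Härdle and Kneip (2009) shows that tests of this hypothesis can be calibrated by the bootstrap when the curves are fully observed. For twice differentiable curves recorded with noise at $T$ random points, their Theorem 1 makes the discretization error negligible if $n/T^{8/5}\to0$. Sparse designs are excluded, and optimality is not discussed.

Later work has taken two directions. For fully observed data, inference on eigenspaces was developed by Naumov, Spokoiny and Ulyanov (2019), Aue, Dette and Rice (2019), Silin and Fan (2020) and Jirak and Wahl (2024). For discrete data, the emphasis has been on estimation. Under smoothness conditions of order $s$, a fixed eigenfunction can be estimated at the rate $n^{-1/2}+(nT)^{-s/(2s+1)}$; see Hall, Müller and Wang (2006), Zhou, Wei and Yao (2022), Yan and Yao (2026) and Chang and Hu (2026). This rate is parametric for $T\gtrsim n^{1/(2s)}$.

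Closest to our problem is the work of Cai, Li and Hu (2026). They obtain confidence bands for eigenfunctions in sparse and dense designs, assuming at least four points per curve, a Hölder covariance function and more than four moments. A comparison of such bands is limited by the estimation rate. The two sample tests of Zhou, Yang and Yao (2025) and García de la Garza, Sauerbrei and Goldsmith (2026) compare whole covariance operators or covariance matrices of scores, which is a different null hypothesis. We know of no earlier minimax result for testing common components from discrete data.

The difficulty is that smoothing a covariance operator moves its eigenfunctions by an amount that depends on the rest of the operator. This bias need not cancel between the samples under the null hypothesis. Less smoothing creates a second bias, because eigenfunctions depend nonlinearly on the operator.

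Section 2 deals with both biases. We work at a resolution of nearly $nT^2$, where the covariance estimate itself may be inconsistent, and evaluate a polynomial at independent copies of that estimate. Unbiased estimation of polynomials of a covariance operator goes back at least to Kong and Valiant (2017), and Koltchinskii and Li (2023) use independent subsamples in Taylor expansions. The scale $nT^2$ has an analogue in the completion of long matrices [Stephan and Zhu (2023)].

Section 3 contains the two sample theory. The standing assumptions are a fixed eigengap, smoothness $s$ of the leading eigenfunctions only, a fourth moment condition and a uniform design. Section 3.1 proves bootstrap consistency, under the null hypothesis and under alternatives. It covers all $s>1/4$ and $T\ge2$, subject to a nondegeneracy condition for dense designs. Section 3.2 shows that the minimax separation rate is

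$$n^{-1/2}+(nT)^{-2s/(4s+1)}+(nT^2)^{-s}.$$

For $s>1/4$ the last term is negligible and the order is exact. For $s\le1/4$ our bounds may differ by a factor $n^{o(1)}$. For every $s>0$, the rate $n^{-1/2}$ is attainable if and only if $T\gtrsim n^{1/(4s)}$. Section 3.3 extends the test to an unknown design density, which covers the sampling model of Benko, Härdle and Kneip (2009). There $s=2$, and the parametric detection rate needs $n^{1/8}$ points per curve. Their theory needs more than $n^{5/8}$, and estimation at this rate needs $n^{1/4}$.

The second term of the rate is familiar from signal detection [Ingster and Suslina (2003)]. Mostafaiy and Dawood (2026) find the corresponding transition for mean functions. An elbow at $s=1/4$ occurs in the estimation of quadratic functionals [Bickel and Ritov (1988)] and of eigenvalues [Chang and Hu (2026)]. Here it enters a testing rate, through the nuisance parts of the two operators.

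The paper is confined to eigenfunctions and eigenspaces, and does not revisit the tests for means and eigenvalues. All results are asymptotic. The logarithmic tuning constants are chosen to keep the proofs short and are not recommendations for small samples.

**2. Spectral projectors and one sample inference.** Let $X_1,\dots,X_n$ be i.i.d. random functions in $L^2[0,1]$ with mean $\mu$, covariance operator $\Gamma$ and Karhunen–Loève expansion

$$X_i=\mu+\sum_{r\ge1}\beta_{ri}\gamma_r,\qquad \mathrm E\beta_{ri}^2=\lambda_r,\qquad\lambda_1\ge\lambda_2\ge\cdots.$$

We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $u\otimes v$ for the operator $w\mapsto\langle v,w\rangle u$. Fix a set $J=\{r_1,\dots,r_0\}$ of $L$ consecutive indices. The object of interest is

$$P=\sum_{r\in J}\gamma_r\otimes\gamma_r .$$

The data are

$$Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,T. \tag{1}$$

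Throughout, $T\ge2$ and $\log T=O(\log n)$. Unequal or larger numbers of points can be reduced to this case by discarding observations. The design is uniform until Section 3.3.

2.1. *Estimation of spectral projectors.* Fix an integer $s_0\ge s$. For $k=s_02^j$, let $V_k$ be the $k$-dimensional space of piecewise polynomials of degree less than $s_0$ on $2^j$ equal intervals. All dimensions below are of this form, so the spaces are nested. Let $\Pi_k$ be the orthogonal projector onto $V_k$, and define $\phi_k(t)\in V_k$ by $\langle\phi_k(t),u\rangle=u(t)$ for $u\in V_k$. With $H^s$ the Sobolev space on $[0,1]$, we use the standard bounds

$$ck\le\|\phi_k(t)\|^2\le Ck,\qquad\|\Pi_ku\|_\infty\le C\|u\|_\infty,\qquad\|u-\Pi_ku\|\le Ck^{-s}\|u\|_{H^s}. \tag{2}$$

Put $\Gamma_k=\Pi_k\Gamma\Pi_k$, and let $P_k$ be its spectral projector for the indices in $J$. Operators on $V_k$ are extended by zero. Choose

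$$B=\lceil\log n\rceil,\qquad d=\lceil\log^4n\rceil,\qquad K\asymp nT^2/\log^{22}n .$$

Split the sample into blocks $0,1,\dots,B$. Each block has $N=d\nu$ curves, arranged in $d$ batches of size $\nu=\lfloor n/\{(B+1)d\}\rfloor$. Let $z_{ij}=Y_{ij}\phi_K(t_{ij})$ and $\bar z_i=T^{-1}\sum_jz_{ij}$. Each batch gives the estimate

$$\hat\Gamma=\frac1{\nu T(T-1)}\sum_i\sum_{j\ne j'}z_{ij}\otimes z_{ij'}-\frac1{\nu(\nu-1)}\sum_{i\ne i'}\bar z_i\otimes\bar z_{i'}, \tag{3}$$

which is unbiased for $\Gamma_K$. Diagonal products are omitted, as in Yao, Müller and Wang (2005).

Block 0 is a pilot sample. Apply (3) to this whole block, with a dimension $k_0\asymp n^{1/4}$ in place of $K$. Denote the resulting eigenvalues by $\hat\lambda_r$ and the spectral projector for $J$ by $\hat P_0$. Set

$$\Lambda=1+|\hat\lambda_1|,\qquad\mathcal I=[\hat\lambda_{r_0}-1/\log n,\ \hat\lambda_{r_1}+1/\log n].$$

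For an operator $A$ on $V_K$, write $A^{[1]}=A/\Lambda$ and $A^{[0]}=\mathrm{Id}-A/\Lambda$. With $I(\cdot)$ the indicator function, define

$$\mathcal B(A_1,\dots,A_d)=\sum_{e\in\{0,1\}^d}I\Big(\frac\Lambda d\sum_ae_a\in\mathcal I\Big)A_1^{[e_1]}\cdots A_d^{[e_d]}.$$

For equal arguments this is the Bernstein polynomial of the indicator of $\mathcal I$. Pascal's recursion evaluates it with $O(d^2)$ matrix products. If $\hat\Gamma_{b,1},\dots,\hat\Gamma_{b,d}$ are the estimates (3) from block $b\ge1$, our estimate of $P$ is

$$\hat P_b=\frac1d\sum_{a=1}^d\mathcal B(\hat\Gamma_{b,a+1},\dots,\hat\Gamma_{b,a+d}), \tag{4}$$

with batch indices taken modulo $d$.

2.2. *One sample expansion.* The distributions may depend on $n$. The set $J$, the positive constants $s,\delta,C_0$ and the function $\omega$ below are fixed.

ASSUMPTION 1. We have $\lambda_{r_0}-\lambda_{r_0+1}\ge\delta$ and, if $r_1>1$, also $\lambda_{r_1-1}-\lambda_{r_1}\ge\delta$. Moreover, $\|\gamma_r\|_{H^s}\le C_0$ for $r\le r_0$.

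ASSUMPTION 2. (a) Subjects are independent. For subject $i$ there is a $\sigma$-field $\mathcal F_i$ with respect to which $X_i$ is measurable. Given $\mathcal F_i$, the pairs $(t_{ij},Y_{ij})$, $j\le T$, are i.i.d., $t_{ij}$ is uniform on $[0,1]$, and $\mathrm E(Y_{ij}\mid\mathcal F_i,t_{ij})=X_i(t_{ij})$.

(b) $\mathrm E\{Y_{ij}^4I(|Y_{ij}|\ge M)\mid t_{ij}\}\le\omega(M)$ for all $M\ge0$, where $\omega$ is bounded and $\omega(M)\to0$ as $M\to\infty$.

No smoothness is required of the curves, the mean or the later eigenfunctions. Eigenvalues inside $J$ may coincide, and the error distribution may vary with $i$.

Let $l_r,g_r$ be the ordered eigenvalues and eigenfunctions of $\Gamma_K$ on $V_K$. The derivative of $P_K$ in a symmetric direction $w$ is

$$\dot P(w)=\sum_{r\in J}(S_rwg_r\otimes g_r+g_r\otimes S_rwg_r),\qquad S_r=\sum_{q\notin J}\frac{g_q\otimes g_q}{l_r-l_q}. \tag{5}$$

Define

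$$y_{ij}=z_{ij}-\Pi_K\mu,\qquad w_i=\frac1{T(T-1)}\sum_{j\ne j'}y_{ij}\otimes y_{ij'}-\Gamma_K,\qquad\tau_k=1+\frac{\sqrt k}T .$$

We measure a random element $\xi$ of a Hilbert space by $[\![\xi]\!]=\|\mathrm E(\xi\otimes\xi)\|_{\rm HS}^{1/2}$. This quantity controls inner products of independent elements.

THEOREM 1. *Under Assumptions 1 and 2 there are constants $c,C>0$ and an event $\mathcal E$, determined by block 0, with $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $\|\hat P_0-P\|_{\rm HS}\le n^{-c}$, and the following holds conditionally on block 0 for large $n$. For $b=1,\dots,B$,*

$$\hat P_b=\bar P+\frac1N\sum_{i\in\text{block }b}\dot P(w_i)+R_b ,$$

*where $\bar P=\mathrm E\hat P_b$ does not depend on $b$, $\mathrm ER_b=0$, and:*

(i) $\|\bar P-P\|_{\rm HS}\le CK^{-s}$;

(ii) *for all $k\le K$ and all unit vectors $u\in V_K$,*

$$[\![\Pi_k\dot P(w_i)u]\!]^2\le C\tau_k,\qquad[\![\Pi_kR_bu]\!]^2\le\frac{C\tau_k}{N\log n}.$$

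All proofs are in the Appendix. The bias is governed by the large dimension $K$. The fluctuations are governed by $k$, which we are still free to choose.

**3. Two sample inference.** Consider two independent samples of sizes $n_1\asymp n_2$, and put $n=(n_1+n_2)/2$. A superscript $p=1,2$ indicates the sample. Both samples use the same $B,d,K$, and the batch size is $\lfloor n_p/\{(B+1)d\}\rfloor$. We test

$$H_0:\ P^{(1)}=P^{(2)}.$$

The choices $J=\{r\}$ and $J=\{1,\dots,L\}$ give the hypotheses $H_{0_{2,r}}$ and $H_{0_{4,L}}$ of Benko, Härdle and Kneip (2009). For $J=\{r\}$ and aligned signs, $\|P^{(1)}-P^{(2)}\|_{\rm HS}$ is within a factor $\sqrt2$ of $\|\gamma_r^{(1)}-\gamma_r^{(2)}\|$.

Since the projectors have equal rank,

$$\|P^{(1)}-P^{(2)}\|_{\rm HS}^2=2\|(P^{(1)}-P^{(2)})P^{(1)}\|_{\rm HS}^2. \tag{6}$$

It therefore suffices to apply their difference to $L$ pilot directions. Chang and Hu (2026) make a related use of pilot directions in covariance estimation. For a dimension $k\le K$, let

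$$Z_b=\Pi_k(\hat P_b^{(1)}-\hat P_b^{(2)})\hat P_0^{(1)},\qquad\theta=\Pi_k(P^{(1)}-P^{(2)})\hat P_0^{(1)}.$$

With the Hilbert–Schmidt inner product, the test statistic and its centered version are

$$D=\frac2{B(B-1)}\sum_{b\ne b'}\langle Z_b,Z_{b'}\rangle,\qquad\Delta=\frac2{B(B-1)}\sum_{b\ne b'}\langle Z_b-\theta,Z_{b'}-\theta\rangle,$$

where $b,b'$ run from 1 to $B$. The diagonal is left out, as in Chen and Qin (2010). Under $H_0$ we have $D=\Delta$.

Let $D_{bb'}$ be the average of $\langle Z_b-Z_a,Z_{b'}-Z_{a'}\rangle$ over all distinct $a,a'\notin\{b,b'\}$. With independent random signs $e_1,\dots,e_B$, define

$$\Delta^*=\frac2{B(B-1)}\sum_{b\ne b'}e_be_{b'}D_{bb'}.$$

This is a weighted bootstrap of the type studied by Dehling and Mikosch (1994), with a centering similar to that of Székely and Rizzo (2014). We reject $H_0$ if $D$ exceeds $\Delta^*_{1-\alpha}$, the conditional $(1-\alpha)$-quantile of $\Delta^*$, where $0<\alpha<1$.

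3.1. *Theoretical results.* An exact level requires that the statistic not degenerate.

ASSUMPTION 3. We have $k\to\infty$, and for some fixed $c>0$ one of the following holds:

(a) $k\ge cT^2$;

(b) in the first sample there are $r\in J$ and $q\notin J$ with $\mathrm E(\beta_{ri}\beta_{qi})^2\ge c$ and $\|\gamma_q-\Pi_k\gamma_q\|\to0$.

Condition (a) is automatic for bounded $T$. For a fixed distribution, (b) only asks that one of the products $\beta_{ri}\beta_{qi}$ not vanish almost surely.

THEOREM 2. *Let both samples satisfy Assumptions 1 and 2, and let $k\le K$.*

(i) *If Assumption 3 holds and $nK^{-2s}=o(\tau_k)$, then, whether or not $H_0$ is true,*

$$\sup_x\big|\Pr(\Delta\le x)-\Pr(\Delta^*\le x\mid\text{data})\big|=o_p(1).$$

*Under the same conditions and $H_0$, $\Pr(D>\Delta^*_{1-\alpha})\to\alpha$.*

(ii) *Put $\rho=\|P^{(1)}-P^{(2)}\|_{\rm HS}$ and $\epsilon_k=k^{-s}+(\tau_k/n)^{1/2}$. Then*

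$$D=\rho^2\{1+o_p(1)\}+O_p(\rho\epsilon_k+\epsilon_k^2),\qquad\Delta^*_{1-\alpha}=O_p(\tau_k/n).$$

*In particular, the power tends to one if $\rho/\epsilon_k\to\infty$.*

The theorem holds along every sequence of distributions satisfying its assumptions. If $s>1/2$, then $nK^{-2s}\to0$. The level is then correct for every $k\le K$ allowed by Assumption 3, with no undersmoothing condition on $k$.

For any $s>1/4$ we may take

$$k\asymp(nT)^{2/(4s+1)}. \tag{7}$$

Indeed, $k/K\to0$ and $nk^{-2s}\asymp\sqrt k/T\le\tau_k$, so the bias condition in (i) holds. This choice gives

$$\epsilon_k\asymp\rho_{n,T}:=n^{-1/2}+(nT)^{-2s/(4s+1)},$$

and Assumption 3(a) holds whenever $T=O(n^{1/(4s)})$.

3.2. *Optimal separation rates.* Consider all pairs of distributions satisfying Assumptions 1 and 2 with given $J,s,\delta,C_0,\omega$. Let $\mathrm{Risk}(\rho)$ be the infimum, over all tests, of the sum of two errors: the largest rejection probability under $H_0$, and the largest acceptance probability under $\|P^{(1)}-P^{(2)}\|_{\rm HS}\ge\rho$.

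THEOREM 3. *Let $s>0$.*

(i) *$\mathrm{Risk}(\rho)\to0$ if $\rho\gg\rho_{n,T}+(nT^2)^{-s}\log^{22s}n$.*

(ii) *There is a constant $C_1=C_1(J,s)$ with the following property. If $\delta\le1/2$, $C_0\ge C_1$ and $\omega(M)\ge C_1/(1+M)$, then $\mathrm{Risk}(\rho)\to1$ whenever*

$$\rho\ll\rho_{n,T}+(nT^2)^{-s}\exp\{-C_1(\log n\,\log\log n)^{1/2}\}.$$

*For $s\ge1/4$ this remains true if the errors are known to be i.i.d. standard normal and independent of the curves and the design.*

The conditions on the constants in (ii) ensure that the class is not too small. The theorem has three consequences.

(1) For $s>1/4$ the minimax rate is $\rho_{n,T}$, and the bootstrap test with (7) attains it. For $s=2$ and $T=2$ this is $n^{-4/9}$, whereas the estimation rate is $n^{-2/5}$.

(2) For every $s>0$, the rate is $n^{-1/2}$ exactly when $T\gtrsim n^{1/(4s)}$.

(3) If $s<1/4$ and $T=O(n^a)$ for some $a<(1-4s)/(8s)$, the rate is $(nT^2)^{-s}n^{o(1)}$. This is polynomially slower than $\rho_{n,T}$. We do not determine the factor $n^{o(1)}$.

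3.3. *Unknown design density.* A general random design can be made uniform by thinning. The following steps are applied to each sample.

Divide $[0,1]$ into $m=\lfloor n/\log^3n\rfloor$ equal cells. Set aside $\lfloor n/\log n\rfloor$ curves, let $\hat p_a$ be the proportion of their first design points in cell $a$, and put $\kappa=m\min_a\hat p_a/3$. Let $n'$ curves remain.

Independently for each $j\le T$, draw multinomial counts from $n'$ trials, with probability $\kappa/m$ for each cell and $1-\kappa$ for a residual category. In each cell, retain the drawn number of $j$th observations, chosen at random. Retain all of them if there are too few.

Replace a retained pair $(t_{ij},Y_{ij})$ by $(\tilde t_{ij},Y_{ij}/\kappa)$, with $\tilde t_{ij}$ uniform on the same cell. Replace every other pair by $(\tilde t_{ij},0)$, with $\tilde t_{ij}$ uniform on $[0,1]$.

THEOREM 4. *Let each sample follow (1), with curves, design points and errors mutually independent. Let the errors be independent, centered and identically distributed within each curve. Let the design points be i.i.d. with an unknown density $f^{(p)}\ge c>0$. Suppose that Assumptions 1 and 2(b) hold, and that*

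$$\mathrm E|X_i^{(p)}(t)-X_i^{(p)}(u)|^2\le C|t-u|^{1+\epsilon_0}$$

*for fixed $C,\epsilon_0>0$. Then Theorem 2 holds for the statistics computed from the thinned data, and the upper bound of Theorem 3(i) holds for this model.*

REMARK. Assumptions 1 and 2 of Benko, Härdle and Kneip (2009), together with their eigengap conditions, imply these hypotheses with $s=2$ and $\epsilon_0=1$. To see this, use $\gamma_r=\lambda_r^{-1}\mathrm E(\beta_{ri}X_i)$ and $\sup_t|X_i(t)|\le\|X_i\|+\|X_i'\|$. In their model, and subject to Assumption 3, the requirement $n/T^{8/5}\to0$ can thus be replaced by $T\ge2$ when the present test is used.

## APPENDIX: MATHEMATICAL PROOFS

Throughout, $n$ is large and $c,C$ are positive constants that depend only on the fixed quantities in the assumptions. We drop the subject index where possible. For random variables, $\|\cdot\|_{L^q}$ is the moment norm.

Let $h_M(t)=\mathrm E\{Y_1^2I(|Y_1|\ge M)\mid\mathcal F,t_1=t\}$ and $h=h_0$. By Jensen's inequality, for almost all $t$,

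$$\mathrm EX(t)^4\le\mathrm Eh(t)^2\le C,\qquad\mathrm Eh_M(t)^2\le\omega(M). \tag{8}$$

Hence $\operatorname{tr}\Gamma\le C$ and $\|\mu\|_\infty\le C$. Since $\gamma_r=\lambda_r^{-1}\mathrm E(\beta_rX)$, also $\|\gamma_r\|_\infty\le C$ for $r\le r_0$.

The quantity $[\![\xi]\!]$ is the Schatten 4-norm of the map $u\mapsto\langle\xi,u\rangle$ into $L^2(\Pr)$, so it satisfies the triangle inequality. Its square is subadditive over uncorrelated centered summands. For fixed $A,u$ and independent $\xi,\xi'$,

$$\begin{gathered}[\![A\xi]\!]\le\|A\|[\![\xi]\!],\qquad[\![\xi]\!]^2\le\mathrm E\|\xi\|^2,\\ \|\langle\xi,u\rangle\|_{L^2}\le[\![\xi]\!]\|u\|,\qquad\|\langle\xi,\xi'\rangle\|_{L^2}\le[\![\xi]\!][\![\xi']\!].\end{gathered} \tag{9}$$

LEMMA 1. *For large $k$, the $r$th eigenvalue of $\Gamma_k$ is at most $\lambda_r$, and for $r\le r_0$ it is at least $\lambda_r-Ck^{-s}$. Moreover, $\|P_k-P\|_{\rm HS}\le Ck^{-s}$.*

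PROOF. For every $r$,

$$\|\Gamma_k\gamma_r-\lambda_r\gamma_r\|=\|(\Pi_k\Gamma+\lambda_r\mathrm{Id})(\Pi_k\gamma_r-\gamma_r)\|\le2\lambda_1\|\gamma_r-\Pi_k\gamma_r\|. \tag{10}$$

The upper bound on the eigenvalues follows from the min–max principle. The lower bound follows from the same principle on the span of $\gamma_1,\dots,\gamma_r$, using (2) and (10). For $r\in J$, the spectrum of $\Gamma_k$ on the kernel of $P_k$ is therefore at distance at least $\delta/2$ from $\lambda_r$. So (10) gives $\|\gamma_r-P_k\gamma_r\|\le Ck^{-s}$. Finally, $\|P_k-P\|_{\rm HS}^2=2\sum_{r\in J}\|\gamma_r-P_k\gamma_r\|^2$. □

Put $x=\Pi_K(X-\mu)$ and $\zeta_j=y_j-x$. Given $\mathcal F$, the $\zeta_j$ are i.i.d. and centered, and

$$w+\Gamma_K=x\otimes x+(x\otimes\bar\zeta+\bar\zeta\otimes x)+\frac1{T(T-1)}\sum_{j\ne j'}\zeta_j\otimes\zeta_{j'}. \tag{11}$$

The three terms are uncorrelated. Substituting $z_{ij}=y_{ij}+\Pi_K\mu$ in (3) gives

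$$W:=\hat\Gamma-\Gamma_K=\frac1\nu\sum_iw_i-U,\qquad U=\frac1{\nu(\nu-1)}\sum_{i\ne i'}\bar y_i\otimes\bar y_{i'}. \tag{12}$$

LEMMA 2. *There is a nonnegative operator $\Sigma$ on $V_K$ with $\|\Sigma\|_{\rm HS}\le C$ such that the following holds for $Q=\Sigma+T^{-1}\mathrm{Id}$. For all $u,v$ in the complexification of $V_K$,*

$$\mathrm E|u^*w_iv|^2+\nu\,\mathrm E|u^*Wv|^2+\nu^2\,\mathrm E|u^*Uv|^2\le C\|Q^{1/2}u\|^2\|Q^{1/2}v\|^2 .$$

PROOF. It suffices to treat real $u,v$. Let $\Sigma=\{\mathrm E(\|x\|^2x\otimes x)\}^{1/2}$, so that $\|\Sigma\|_{\rm HS}^2=\mathrm E\|x\|^4\le C$. Take coordinates in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Write

$$\langle x,u\rangle^2=\sum_ax_au_a\sum_{a'\ge a}c_{aa'}x_{a'}u_{a'},$$

where $c_{aa}=1$ and $c_{aa'}=2$ otherwise. The Cauchy–Schwarz inequality in $a$ gives

$$\mathrm E\langle x,u\rangle^4\le\sum_au_a^2\,\mathrm E\Big\{\|x\|^2\Big(\sum_{a'\ge a}c_{aa'}x_{a'}u_{a'}\Big)^2\Big\}\le4\sum_au_a^2\sum_{a'\ge a}\sigma_{a'}^2u_{a'}^2\le4\langle u,\Sigma u\rangle^2 .$$

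Put $q(u)=\langle x,u\rangle^2+T^{-1}\int hu^2$. By (8) and Minkowski's inequality, $\|q(u)\|_{L^2}\le C\langle u,Qu\rangle$. Since $\mathrm E(\langle\zeta_1,u\rangle^2\mid\mathcal F)\le\int hu^2$, formula (11) yields

$$\mathrm E\{\langle u,(w+\Gamma_K)v\rangle^2\mid\mathcal F\}\le Cq(u)q(v).$$

This proves the bound for $w_i$. The summands of $U$ belonging to different unordered pairs are uncorrelated, and $\mathrm E\langle\bar y_i,u\rangle^2\le\mathrm Eq(u)$. This proves the bound for $U$, and (12) gives the bound for $W$. □

PROOF OF THEOREM 1. Apply Lemma 2 in dimension $k_0$. The pilot estimate of $\Gamma_{k_0}$ has mean squared Hilbert–Schmidt error at most $Ck_0^2/N=O(n^{-1/2}\log n)$. By Lemma 1 and the inequalities of Weyl and Davis–Kahan, the event

$$\mathcal E=\Big\{\max_{r\le r_0}|\hat\lambda_r-\lambda_r|+\|\hat P_0-P\|_{\rm HS}\le n^{-c}\Big\}$$

has probability tending to one for small $c$. Condition on a pilot sample in $\mathcal E$. Then $\max(1,l_1)\le\Lambda\le C$.

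*The mean.* The map $\mathcal B$ is affine in each argument, and the batches are independent. Hence $\bar P=\pi(\Gamma_K)$, where

$$\pi(y)=\Pr\{\Lambda\,\mathrm{Bin}(d,y/\Lambda)/d\in\mathcal I\}.$$

The spectrum of $\Gamma_K$ lies in the intervals $[0,l_{r_0+1}]$, $[l_{r_0},l_{r_1}]$ and, if $r_1>1$, $[l_{r_1-1},l_1]$. They are at least $\delta/2$ apart. The second lies inside $\mathcal I$ and the others lie outside, each at distance at least $1/(2\log n)$ from the endpoints of $\mathcal I$.

The derivative $\pi'(y)$ is $d/\Lambda$ times the expected forward difference of $j\mapsto I(\Lambda j/d\in\mathcal I)$ at a $\mathrm{Bin}(d-1,y/\Lambda)$ variable. Hoeffding's inequality therefore gives, on the three intervals,

$$|\pi(y)-I(y\in\mathcal I)|+|\pi'(y)|\le e^{-c\log^2n}. \tag{13}$$

Since $\log K=O(\log n)$, this bound is smaller than any fixed power of $1/K$. Assertion (i) follows from Lemma 1.

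*Terms of higher order.* Expand $I(\Lambda j/d\in\mathcal I)=\sum_\vartheta c_\vartheta\vartheta^j$, $0\le j\le d$, over the $(d+1)$th roots of unity. Parseval's identity gives $\sum|c_\vartheta|\le(d+1)^{1/2}$. With $\kappa_\vartheta=(\vartheta-1)/\Lambda$,

$$\mathcal B(A_1,\dots,A_d)=\sum_\vartheta c_\vartheta\prod_{a=1}^d(\mathrm{Id}+\kappa_\vartheta A_a).$$

Here $|\kappa_\vartheta|\le2$. The operator $F=\mathrm{Id}+\kappa_\vartheta\Gamma_K$ is normal, and its eigenvalues are convex combinations of 1 and $\vartheta$. Thus $\|F\|\le1$.

Let $W_1,\dots,W_d$ be the errors (12) of the batches, in the order given by one cyclic shift. Expand $\prod_a(F+\kappa_\vartheta W_a)$. The subset $\{a_1<\dots<a_j\}$ contributes $\kappa_\vartheta^jF_0\Psi_jF_j$, where

$$\Psi_j=W_{a_1}F_1W_{a_2}\cdots F_{j-1}W_{a_j}$$

and $F_0,\dots,F_j$ are powers of $F$. We claim that

$$\mathrm E|u^*\Psi_jv|^2\le(C/\nu)^j\|Q\|_{\rm HS}^{2(j-1)}\|Q^{1/2}u\|^2\|Q^{1/2}v\|^2. \tag{14}$$

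For $j=1$ this is Lemma 2. For $j>1$, apply Lemma 2 to the last factor, conditionally on the others. This bounds the left side by

$$(C/\nu)\|Q^{1/2}v\|^2\sum_e\mathrm E|u^*\Psi_{j-1}F_{j-1}Q^{1/2}e|^2,$$

where $e$ runs through an orthonormal basis. The induction hypothesis and the inequality $\|Q^{1/2}F_{j-1}Q^{1/2}\|_{\rm HS}^2=\operatorname{tr}(QF_{j-1}QF_{j-1}^*)\le\|Q\|_{\rm HS}^2$ give (14).

We have $\|Q\|\le C$ and $\|Q\|_{\rm HS}\le C\tau_K$. For any operator $A$,

$$\|\Pi_kAQA^*\Pi_k\|_{\rm HS}\le\|A\|^2(\|\Sigma\|_{\rm HS}+\sqrt k/T)\le C\|A\|^2\tau_k. \tag{15}$$

So (14) implies $[\![\Pi_kF_0\Psi_jF_ju]\!]^2\le(C/\nu)^j\tau_K^{2(j-1)}\tau_k$ for unit $u$. Terms belonging to different subsets are uncorrelated, and $d\tau_K^2/\nu\to0$. Let $R'$ be the total contribution to (4) of all terms with $j\ge2$. The triangle inequality over $\vartheta$ and over the shifts gives

$$[\![\Pi_kR'u]\!]^2\le(d+1)\tau_k\sum_{j\ge2}\Big(\frac{Cd}\nu\Big)^j\tau_K^{2(j-1)}\le\frac{C\tau_k}N\cdot\frac{d^4\tau_K^2}\nu\le\frac{C\tau_k}{N\log n}.$$

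The last step uses $d^4/\nu\asymp n^{-1}\log^{21}n$ and $\tau_K^2\asymp n/\log^{22}n$.

*The linear term.* In (4), each batch occupies each position once. The terms with $j=1$ therefore add up to $\dot\pi(\bar W)$, where $\bar W=d^{-1}\sum_aW_a$ and

$$\dot\pi(A)=\sum_\vartheta c_\vartheta\kappa_\vartheta\sum_{a=1}^dF^{a-1}AF^{d-a}$$

is the derivative of $\pi$ at $\Gamma_K$. By (12), $\bar W=\bar w-\bar U$, where $\bar w$ is the block average of the $w_i$. Lemma 2 and (15) give $[\![\Pi_k\dot\pi(\bar U)u]\!]^2\le Cd^2\tau_k/\nu^2$, which is within the bound for $R'$.

In the basis $(g_r)$, the map $\dot\pi$ multiplies entry $(q,r)$ by the divided difference of $\pi$ at $l_q,l_r$. The map $\dot P$ does the same with the indicator of $\mathcal I$ in place of $\pi$. Use the bound on $\pi'$ in (13) for eigenvalues in the same interval, and the bound on $\pi$ otherwise. This gives

$$\|\dot\pi(\bar w)-\dot P(\bar w)\|_{\rm HS}\le Ce^{-c\log^2n}\|\bar w\|_{\rm HS}.$$

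As $\mathrm E\|\bar w\|_{\rm HS}^2\le CK^2/N$, this term is also within the bound for $R'$. The assertion on $R_b$ follows.

Finally, by (5), $\dot P(w_i)u$ is a sum of $L$ bounded linear images of the vectors $w_ig_r$. Their covariances are at most $CQ$, so (15) gives the first bound in (ii). □

We turn to two samples. Write $\tau=\tau_k$ and

$$\psi_i^{(p)}=\Pi_k\dot P^{(p)}(w_i^{(p)})P_K^{(1)},\qquad\xi_b=\Big(\frac n{B\tau}\Big)^{1/2}(\bar\psi_b^{(1)}-\bar\psi_b^{(2)}),$$

where the bars denote averages over block $b$. The $\xi_b$ are independent and centered, and they do not involve the pilot samples. Since $N\asymp n/B$ in each sample, Theorem 1(ii) gives $[\![\xi_b]\!]\le C$.

For $r\in J$ we have $l_r\ge\delta/2$. Together with $\sum_ql_q^2\le C$, this gives

$$\|S_r-l_r^{-1}\mathrm{Id}\|_{\rm HS}\le C\qquad\text{on }V_K. \tag{16}$$

LEMMA 3. *Let $b\ne b'$.*

(a) *Under Assumption 3, $\mathrm E\langle\xi_b,\xi_{b'}\rangle^2\ge c$.*

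(b) *For each fixed $M\ge1$ there are centered $\xi_b^M$, depending only on block $b$ of the two samples, such that, uniformly in $b,b'$,*

$$[\![\xi_b-\xi_b^M]\!]^2\le C\omega(M)^{1/2}+o(1),\qquad\mathrm E\langle\xi_b^M,\xi_{b'}^M\rangle^4\le C_M .$$

PROOF. (a) We use only the first sample. Let $\psi^\circ=\mathrm E(\psi\mid\mathcal F,t_1,\dots,t_T)$. It is obtained by replacing each $Y_j$ by $X(t_j)$, so its covariance $\Omega$ does not depend on the subject. Since $\operatorname{Cov}(\xi_b)\succeq c\,\Omega/\tau$, it suffices to show that $\|\Omega\|_{\rm HS}\ge c\tau$.

Fix $r\in J$. The vector $\psi^\circ g_r$ lies in $V_k$, so $\|\Omega\|_{\rm HS}\ge k^{-1/2}\mathrm E\|\psi^\circ g_r\|^2$. Keep only the middle term of (11), now with $\zeta_1=X(t_1)\phi_K(t_1)-\Pi_KX$. This gives

$$\mathrm E\|\psi^\circ g_r\|^2\ge T^{-1}\,\mathrm E\big\|\Pi_kS_r\{\langle x,g_r\rangle\zeta_1+\langle\zeta_1,g_r\rangle x\}\big\|^2 .$$

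By (8), (16) and $\int\phi_K(t)\otimes\phi_K(t)\,dt=\mathrm{Id}$, the vector inside the norm differs from $l_r^{-1}\langle x,g_r\rangle X(t_1)\phi_k(t_1)$ by a vector with bounded second moment. By (2), this main part has second moment at least

$$ck\,l_r^{-2}\,\mathrm E(\langle x,g_r\rangle^2\|X\|^2)\ge ck\,l_r^{-2}\{\mathrm E\langle x,g_r\rangle\langle X,g_r\rangle\}^2=ck .$$

Since $k\to\infty$, we obtain $\|\Omega\|_{\rm HS}\ge c\sqrt k/T$. This suffices under Assumption 3(a).

Under Assumption 3(b), we show in addition that $\|\Omega\|\ge c$. We have $\mathrm E(\psi\mid\mathcal F)=\Pi_k\dot P(A)P_K$ with $A=x\otimes x-\Gamma_K$, and $\mathrm E\|A\|_{\rm HS}^2\le C$. Formula (5) implies

$$\dot P(A)\Gamma_K-\Gamma_K\dot P(A)=AP_K-P_KA .$$

Evaluate this identity between the functions $\gamma_q$ and $\gamma_r$ of Assumption 3(b). By (10), Lemma 1 and $\|\gamma_q-\Pi_k\gamma_q\|\to0$,

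$$(\lambda_r-\lambda_q)\langle\gamma_q,\mathrm E(\psi\mid\mathcal F)\gamma_r\rangle-\beta_q\beta_r\to0\qquad\text{in }L^2.$$

Hence $\|\Omega\|\ge c$.

(b) By (5) and (16), in either sample

$$\psi=\sum_{r\in J}\mathcal L_r(wg_r),\qquad\mathcal L_rv=l_r^{-1}\,\Pi_kv\otimes P_K^{(1)}g_r+\mathcal H_rv, \tag{17}$$

where the linear map $\mathcal H_r$ has Hilbert–Schmidt norm at most $C$. Each $\mathcal L_r$ is bounded and has rank at most $kL$.

Fix $g=g_r$. For pairs $(a_j,y_j)$ of scalars and vectors, let $V(a,y)=T^{-1}\sum_ja_j\bar y_{-j}$, where $\bar y_{-j}$ is the average of the vectors other than $y_j$. If the pairs are i.i.d. given $\mathcal F$, Jensen's inequality gives, for any seminorm $|\cdot|$ and $q\ge1$,

$$\mathrm E\{|V(a,y)|^q\mid\mathcal F\}\le\mathrm E(|a_1|^q\mid\mathcal F)\,\mathrm E(|\bar y_{-1}|^q\mid\mathcal F). \tag{18}$$

We have $wg=V-\mathrm EV$, where $V=V(a,y)$ and $a_j=Y_jg(t_j)-\langle\mu,g\rangle$.

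Let $g'=Pg$. Then $\|g'\|_\infty\le C$, and $\|g-g'\|\to0$ by Lemma 1. Put

$$Y_j'=Y_jI(|Y_j|<M),\qquad a_j'=Y_j'g'(t_j)-\langle\mu,g\rangle,\qquad y_j'=Y_j'\phi_K(t_j)-\Pi_K\mu,$$

and $V'=V(a',y')$. Define $\xi_b^M$ by using $V'-\mathrm EV'$ in place of each $wg_r$ in (17).

*The truncation error.* Let $\epsilon=\|g-g'\|^2+\omega(M)^{1/2}$, and write $V-V'=V(a-a',y)+V(a',y-y')$. By (8) and Minkowski's inequality, $A=\mathrm E\{(a_1-a_1')^2\mid\mathcal F\}$ satisfies $\|A\|_{L^2}\le C\epsilon$. By (18),

$$\mathrm E\langle V(a-a',y),u\rangle^2\le\mathrm E\Big[A\Big\{\langle x,u\rangle^2+\frac2T\int hu^2\Big\}\Big]\le\langle u,\Omega'u\rangle+\frac{C\epsilon}T\|u\|^2,$$

where $\Omega'=\mathrm E(A\,x\otimes x)$ has trace at most $C\epsilon$.

A bound of the same form holds for $V(a',y-y')$. In that case $A=\mathrm E(a_1'^2\mid\mathcal F)$ has $L^2$ norm at most $C$, uniformly in $M$. The function $h$ is replaced by $h_M$, and $x$ by a vector of squared norm at most $\int h_M$.

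Since $\mathcal L_r$ has rank at most $kL$, we obtain $[\![\mathcal L_r(V-V')]\!]^2\le C\epsilon\tau$. Centering and summing over independent subjects gives the first assertion.

*Fourth moments.* Constants may now depend on $M$. Let $v=N^{-1/2}\sum_i(V_i'-\mathrm EV_i')$, the sum being over one block of one sample. Let $x'(t)=\mathrm E(Y_1'\mid\mathcal F,t_1=t)-\mu(t)$, for an independent copy of a subject chosen at random from that block. Then $\|x'\|_\infty\le C$.

Use (18) and the boundedness of $a_j'$. Expand the fourth moment of a sum of independent centered variables, first over $j$ given $\mathcal F$ and then over subjects. For $u\in V_K$ this yields

$$\mathrm E\langle v,u\rangle^4\le C\Big\{\mathrm E\langle x',u\rangle^4+\frac{\|u\|^4}{T^2}+\frac1{NT^3}\int u^4\Big\}. \tag{19}$$

We also have

$$\mathrm E\langle v,u\rangle^4\le C\|u\|^4,\qquad\mathrm E(\Pi_kv)(t)^4\le C\Big(1+\frac{k^2}{T^2}+\frac{k^3}{NT^3}\Big),\qquad\mathrm E\|\Pi_kv\|^4\le C\Big(1+\frac{k^2}{T^2}\Big). \tag{20}$$

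The first bound follows from (19), since $\int u^4\le CK\|u\|^4$ and $K\le NT^2$. The second is (19) with $u=\phi_k(t)$, combined with (2). For the third, note that $\|\Pi_ky_j'\|^2\le Ck$ and $\|\mathrm E(y_j'\mid\mathcal F)\|\le C$. Use (18), and apply over $j$ and then over subjects the inequality $\mathrm E\|\sum\zeta_i\|^4\le3\{\sum(\mathrm E\|\zeta_i\|^4)^{1/2}\}^2$, which holds for independent centered vectors.

Let $\tilde v$ be any such vector from a different block. Apply (19) with $u=\Pi_k\tilde v$, and then apply (20) to $\tilde v$. Since $k\le NT^2$,

$$\mathrm E\langle\Pi_kv,\Pi_k\tilde v\rangle^4\le C\Big(1+\frac{k^2}{T^4}+\frac{k^3}{N^2T^6}\Big)\le C\tau^4 .$$

By (17), every other term of $\tau\langle\xi_b^M,\xi_{b'}^M\rangle$ has the form $\langle\mathcal Av,\mathcal H\tilde v\rangle$, possibly with the blocks exchanged, where $\|\mathcal A\|+\|\mathcal H\|_{\rm HS}\le C$. By the first bound in (20) and Minkowski's inequality, its fourth moment is at most $C\,\mathrm E\|\mathcal H\tilde v\|^4\le C\|\mathcal H\|_{\rm HS}^4$. The number of terms is bounded, so the second assertion follows. □

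PROOF OF THEOREM 2. Condition on pilot samples in the events of Theorem 1. All bounds below are uniform over these events. Put

$$\bar\theta=\mathrm EZ_b,\qquad\eta_b=\Big(\frac n{B\tau}\Big)^{1/2}(Z_b-\bar\theta),\qquad H(x)=\frac1B\sum_{b\ne b'}\langle x_b,x_{b'}\rangle .$$

The operator $\hat P_0^{(1)}-P_K^{(1)}$ has rank at most $2L$ and norm $o(1)$. Theorem 1 therefore gives

$$\|\bar\theta-\theta\|_{\rm HS}\le CK^{-s},\qquad\max_b[\![\eta_b-\xi_b]\!]\to0. \tag{21}$$

For independent centered pairs $(x_b,x_b')$, (9) implies

$$\|H(x)-H(x')\|_{L^2}\le C\max_b[\![x_b-x_b']\!]\,\max_b([\![x_b]\!]+[\![x_b']\!]). \tag{22}$$

In particular $H(\eta)=O_p(1)$. Adding a fixed element $v$ to each $\eta_b$ gives, again by (9),

$$H(\eta+v)=H(\eta)+(B-1)\|v\|_{\rm HS}^2+O_p(B^{1/2}\|v\|_{\rm HS}). \tag{23}$$

Let $c_n=n(B-1)/(2B\tau)$. Then $c_nD$ and $c_n\Delta$ equal $H(\eta+v)$, with $v=\{n/(B\tau)\}^{1/2}\bar\theta$ and $v=\{n/(B\tau)\}^{1/2}(\bar\theta-\theta)$, respectively.

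The quantity $D_{bb'}$ is unchanged by a common shift of the $Z_b$. Hence $nD_{bb'}/(B\tau)-\langle\eta_b,\eta_{b'}\rangle$ consists of three averages of uncorrelated inner products, and has second moment $O(1/B)$. By orthogonality of the products $e_be_{b'}$,

$$\|c_n\Delta^*-H(e\eta)\|_{L^2}=O(B^{-1/2}), \tag{24}$$

where $e\eta=(e_b\eta_b)_b$.

*Assertion (ii).* By (23),

$$D=2\|\bar\theta\|_{\rm HS}^2+O_p\{\|\bar\theta\|_{\rm HS}(\tau/n)^{1/2}+\tau/n\}.$$

By (2), (6), (21) and $\|\hat P_0^{(1)}-P^{(1)}\|\to0$, we have $\sqrt2\|\bar\theta\|_{\rm HS}=\rho\{1+o(1)\}+O(k^{-s})$. This gives the expansion of $D$. By (24), $\mathrm E(c_n\Delta^*)^2\le C$, which bounds the quantile.

*Assertion (i).* The bias condition and (21)–(24) give

$$c_n\Delta=H(\xi)+o_p(1),\qquad c_n\Delta^*=H(e\xi)+o_p(1). \tag{25}$$

Let $G_b$ be independent centered Gaussian elements with the covariances of the $\xi_b$, and let $\chi_n$ be the characteristic function of $H(G)$. It does not depend on the pilot samples. Let $\tilde e$ be an independent copy of $e$. We show that, for fixed $t,t'$,

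$$\mathrm E\exp\{\mathrm itH(\xi)\}-\chi_n(t)\to0,\qquad\mathrm E\exp\{\mathrm itH(e\xi)+\mathrm it'H(\tilde e\xi)\}-\chi_n(t)\chi_n(t')\to0. \tag{26}$$

The use of two copies is due to Hoeffding (1952). The argument below is Lindeberg's method, as applied to multilinear forms by Rotar' (1979).

Let $(G_b,G_b^M)$ be jointly Gaussian with the covariance of $(\xi_b,\xi_b^M)$. By (22) and Lemma 3(b), it suffices to prove (26) for $\xi^M$ and $G^M$, and then to let $M\to\infty$.

Replacing an argument of $\langle\xi_b^M,\xi_{b'}^M\rangle$ by its Gaussian counterpart increases the fourth moment by a factor of at most 3. This follows by conditioning on the other argument. All mixed inner products therefore have fourth moment at most $9C_M$.

The pair $(e_b\xi_b^M,\tilde e_b\xi_b^M)$ has the same mean and covariance as a pair of independent copies of $G_b^M$. Replace these pairs one at a time. The exponent in (26) is affine in the pair being replaced. Given that pair, its linear part is $2/B$ times a sum of $B-1$ independent centered terms, so the linear part has $L^4$ norm at most $C_MB^{-1/2}$. In a Taylor expansion, the terms up to order two have equal expectations. Each replacement thus costs $O(B^{-3/2})$, and the total cost tends to zero. The first statement in (26) is proved in the same way.

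Taking $t'=-t$ and $t'=0$ in (26) shows that

$$\mathrm E\big|\mathrm E[\exp\{\mathrm itH(e\xi)\}\mid\text{data}]-\chi_n(t)\big|^2\to0 .$$

By (9) and Lemma 3(a), the variance of $H(G)$ lies between two positive constants. The inequality of Carbery and Wright (2001) states that $\Pr(|q|\le\epsilon\|q\|_{L^2})\le C\epsilon^{1/2}$ for every nonzero polynomial $q$ of degree at most two in a Gaussian vector, with $C$ absolute. Hence

$$\sup_x\Pr\{|H(G)-x|\le\epsilon\}\le C\epsilon^{1/2}.$$

Every subsequence therefore has a further subsequence along which $H(G)$ converges to a continuous law. Along it, (25) and (26) show that $c_n\Delta$ converges to this law, and that the conditional law of $c_n\Delta^*$ does so in probability. Pólya's theorem makes the convergence uniform. Under $H_0$ we have $D=\Delta$, and the statement on the level follows. □

PROOF OF THEOREM 3. For (i), take $k\le K$ with $k\asymp\min\{K,(nT)^{2/(4s+1)}\}$, and reject if $D>\rho^2/2$. Then $\epsilon_k=o(\rho)$. By Theorem 2(ii), both error probabilities tend to zero along every sequence of distributions.

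For (ii), by passing to subsequences we may treat the three terms separately. For each term we construct priors on the null hypothesis and the alternative whose mixture distributions have total variation distance $o(1)$.

Choose smooth orthonormal functions $u_0,\dots,u_{r_0}$. Let $u_0,u_1$ be supported in $[0,3/4]$ and the others in $[3/4,1]$, with $u_0=1$ on $[0,1/2]$. The constructions below are for $J=\{1\}$. Their curves are supported in $[0,3/4]$, with $1\le\lambda_1\le2$ and $\lambda_1-\lambda_2\ge1/2$.

For general $J$, add to every curve an independent copy of $\sum_{r=2}^{r_0}\pm(r+1)^{1/2}u_r$ with independent random signs, and add its values to the observations. The leading eigenfunction becomes the $r_0$th, and $P^{(1)}-P^{(2)}$ is unchanged. The total variation distance cannot increase. All observations will have bounded conditional fifth moments given $t_{ij}$, so Assumption 2(b) holds for large $C_1$.

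Fix a nonzero smooth $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $|\varphi|\le1$. Divide $[0,1/2]$ into $m$ equal cells, and let $\varphi_a(t)=\varphi(2mt-a+1)$ for $a\le m$. Interpolation between integer orders gives

$$\Big\|\sum_ac_a\varphi_a\Big\|_{H^s}\le Cm^s\max_a|c_a|. \tag{27}$$

Below, $\sigma_i$ and $\sigma_i'$ are independent random signs.

*The term $n^{-1/2}$.* Under the null hypothesis, let both samples be centered Gaussian with covariance $2u_0\otimes u_0+u_1\otimes u_1$. Under the alternative, rotate $(u_0,u_1)$ by the angle $\rho$ in the second sample. The separation is $\sqrt2\sin\rho\ge\rho$. Even for fully observed curves, the Kullback–Leibler divergence is $O(n\rho^2)=o(1)$.

*The term $(nT)^{-2s/(4s+1)}$.* We use Ingster's construction. Let $X_i^{(1)}=\sigma_iu_0$ and $X_i^{(2)}=\sigma_i'(u_0+g)$. Take $g=0$ under the null hypothesis, and $g=m^{-s}\sum_a\pm\varphi_a$ with random signs under the alternative. Assumption 1 holds by (27). The separation is of order $m^{-s}$, and it is at least $\rho$ for a suitable $m\asymp\rho^{-1/s}\gg(nT)^{2/(4s+1)}$.

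In the second sample, let $Y_{ij}=\sigma_i'\{u_0(t_{ij})+Y_{ij}^\circ\}$. Here the $Y_{ij}^\circ\in\{-1,1\}$ are independent of the $\sigma_i'$ and, given $g$ and the design, are independent with means $g(t_{ij})$. Use the same model with $g=0$ in the first sample. After the $\sigma_i'$ are revealed, we have a regression experiment with $n_2T$ observations. With $g'$ an independent copy of $g$, its $\chi^2$ divergence satisfies

$$1+\chi^2=\mathrm E(1+\langle g,g'\rangle)^{n_2T}\le\{\cosh(CnTm^{-2s-1})\}^m\le\exp\{C(nT)^2m^{-4s-1}\}\to1 .$$

If instead $Y_{ij}^\circ$ is $g(t_{ij})$ plus a standard normal error, $1+\langle g,g'\rangle$ is replaced by $\int\exp(gg')\le1+\langle g,g'\rangle+m^{-4s}$. The extra factor $\exp(CnTm^{-4s})$ tends to one when $s\ge1/4$.

*The term $(nT^2)^{-s}$.* The idea, familiar from graph property testing, is to use two marked graphs that cannot be told apart locally. We take no measurement error. Adding independent errors can only reduce the total variation distance. Let

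$$\ell=\lceil(\log n/\log\log n)^{1/2}\rceil+1,\qquad m=\lceil\mathrm e\,nT^2\,n^{2/(\ell-1)}\rceil .$$

Take two disjoint directed paths with $\ell$ edges each, and number the vertices of the first path $0,\dots,\ell$. Mark one edge $E^\dagger$. Under the null hypothesis it is the last edge of the second path. Under the alternative it is the last edge of the first path.

The prior assigns to the cells independent, uniformly distributed vertices $v_1,\dots,v_m$. For a vertex $v$, and an edge $E$ with endpoints $E^-,E^+$, put

$$\Phi_v=\sum_{a:\,v_a=v}\varphi_a,\qquad\Phi_E=\Phi_{E^-}+\Phi_{E^+},\qquad\tilde u=u_0+m^{-s}\Phi_0 .$$

The $\Phi_v$ are orthogonal to each other and to $u_0$, and $\|\Phi_E\|^2\le1/2$. With prior probability tending to one, $\|\Phi_v\|^2\ge c/\ell$ for all $v$. Conditioning the priors on this event changes the mixtures by $o(1)$. We may therefore assume it when checking the hypotheses, and ignore it when comparing the mixtures.

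Each curve in either sample draws its own signs and its own uniform edge $E_i$, and equals

$$X_i^{(p)}=\sigma_i\tilde u+\sigma_i'c_{E_i}^{(p)}\Phi_{E_i},\qquad c_E^{(1)}=1,\quad c_E^{(2)}=I(E\ne E^\dagger).$$

Thus

$$\Gamma^{(p)}=\tilde u\otimes\tilde u+\frac1{2\ell}\sum_Ec_E^{(p)}\Phi_E\otimes\Phi_E ,$$

so $1\le\lambda_1\le2$ and $\lambda_2\le1/2$. Since $\langle u_0,\Gamma^{(p)}u_0\rangle=1$, the leading eigenfunction $\gamma$ can be signed so that $a_0=\langle\gamma,u_0\rangle\ge1/2$. It is the limit of the normalized iterates of $\Gamma^{(p)}$ applied to $u_0$. Therefore $\gamma=a_0u_0+\sum_{j=0}^\ell x_j\Phi_j$ with all $x_j\ge0$, and

$$x_j=a_0m^{-s}I(j=0)+\frac1{2\ell\lambda_1}\sum_{E\ni j}c_E^{(p)}\langle\Phi_E,\gamma\rangle. \tag{28}$$

As $\langle\Phi_E,\gamma\rangle\le\max_jx_j/2$, we get $\max_jx_j\le2m^{-s}$. Assumption 1 follows from (27).

Under the null prior, the two operators agree on the invariant span of $u_0,\Phi_0,\dots,\Phi_\ell$. So $H_0$ holds exactly. Under the alternative prior, $\Gamma^{(2)}\Phi_\ell=0$. In the first sample, (28) gives $x_0\ge m^{-s}/2$ and $x_j\ge c\ell^{-2}x_{j-1}$. Hence

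$$\|P^{(1)}-P^{(2)}\|_{\rm HS}\ge x_\ell\|\Phi_\ell\|\ge m^{-s}\mathrm e^{-C\ell\log\ell}\ge(nT^2)^{-s}\exp\{-C_1(\log n\,\log\log n)^{1/2}\}.$$

It remains to compare the mixtures. Call two of the $2n$ curves adjacent if they have design points in a common cell. Given the design of one curve, another is adjacent to it with probability at most $T^2/(2m)$. Count labeled trees on $\ell$ curves and remove leaves successively. This bounds the probability that some connected component has at least $\ell$ curves by

$$\binom{2n}\ell\ell^{\ell-2}\Big(\frac{T^2}{2m}\Big)^{\ell-1}\le2\mathrm en\Big(\frac{\mathrm enT^2}m\Big)^{\ell-1}\le\frac{2\mathrm e}n .$$

Fix a design with no such component. We show that the two conditional mixtures are equal. Different components are independent, because they involve different curves and different cells. Within a component, the observations are a fixed function of the signs and of the indicators of the events

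$$\{v_a=0\},\qquad\{E_i=E^\dagger\},\qquad\{v_a=E_i^-\},\qquad\{v_a=E_i^+\}.$$

By inclusion–exclusion, it suffices to show that every intersection of such events has the same probability under both priors. Link $a$ and $i$ if the intersection contains an event of one of the last two types for this pair. The probability factorizes over the connected pieces of this linkage. There are three cases.

- A piece with no event $\{E_i=E^\dagger\}$ does not depend on the marked edge.
- A piece with no event $\{v_a=0\}$ has the same probability under both priors, as is seen by exchanging the two paths.
- A piece with events of both types requires a connected set of fewer than $\ell$ edges that contains vertex 0 and the edge $E^\dagger$. This is impossible under either prior.

The total variation distance is therefore $o(1)$. □

PROOF OF THEOREM 4. Consider one sample, and let $p_a$ be the design probability of cell $a$. Each cell has expected count at least $c\log^2n$ among the first design points of the curves set aside. By Chernoff's bound, with probability tending to one, $\hat p_a/p_a\in[1/2,3/2]$ for all $a$. Then $c\le\kappa\le mp_a/2$ for all $a$. Condition on such a value of $\kappa$.

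Compare the thinning with an ideal scheme that retains each observation in cell $a$ independently with probability $\kappa/(mp_a)$. For fixed $j$, record for each curve the cell of its $j$th observation if that observation is retained, and zero otherwise. In the ideal scheme the entries of this record are i.i.d., and their counts have the multinomial law used in the actual scheme.

Say that the actual scheme succeeds for $j$ if no cell has too few observations. On success, its counts are the drawn multinomial counts. The joint law of the record and of success is invariant under permutations of the curves. So the probability of success together with any given record is at most the ideal probability of that record.

In both schemes, different $j$ are independent. Given the cell memberships and the selections, the retained points are independent with densities $f/p_a$ on their cells, and they are independent of the curves and errors. The total variation distance between the outputs is therefore at most the probability of some failure. By Chernoff's bound this is at most $2Tm\exp(-c\log^3n)=o(1)$.

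In the ideal scheme, $\tilde t_{ij}$ is uniform and independent of the retention indicator, which has mean $\kappa$. The output satisfies Assumption 2, with a rescaled $\omega$, for $\mathcal F_i=\sigma(X_i)$ and the curves

$$\tilde X_i(t)=p_a^{-1}\int_{\text{cell }a}X_i(u)f(u)\,du,\qquad t\in\text{cell }a .$$

By Jensen's inequality, $\mathrm E|\tilde X(t)-X(t)|^2\le Cm^{-1-\epsilon_0}=o(1/n)$. The covariance operator of $\tilde X$ thus satisfies $\|\tilde\Gamma-\Gamma\|_{\rm HS}=o(n^{-1/2})$. The fourth powers of $X(t)$ and of its averages $\tilde X(t)$ are uniformly integrable, so also $\mathrm E\|\tilde X-X\|^4\to0$.

Now repeat the preceding proofs with $\Gamma_k=\Pi_k\tilde\Gamma\Pi_k$, keeping the original $P,\lambda_r,\gamma_r$. Lemma 2 uses only Assumption 2. By the Weyl and Davis–Kahan inequalities, Lemma 1 and (10) hold with an additional error $o(n^{-1/2})$. This error is absorbed in the pilot event and does not affect (13), Theorem 1(ii) or Lemma 3(b). The last step of Lemma 3(a) remains valid because $\mathrm E\|\tilde X-X\|^4\to0$.

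The only change is that the bias bounds in Theorem 1(i) and (21) become $CK^{-s}+o(n^{-1/2})$. Since $\tau_k\ge1$, the extra term is negligible in (23). Theorem 2 follows, and with it the upper bound of Theorem 3(i). □

## REFERENCES

Aue, A., Dette, H. and Rice, G. (2019). Two-sample tests for relevant differences in the eigenfunctions of covariance operators. arXiv:1909.06098.

Benko, M., Härdle, W. and Kneip, A. (2009). Common functional principal components. *Ann. Statist.* **37** 1–34.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

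Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for $U$-statistics. *J. Multivariate Anal.* **51** 392–413.

García de la Garza, Á., Sauerbrei, B. and Goldsmith, J. (2026). Two sample test for eigendecompositions of functional data. arXiv:2604.00220.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34** 1493–1517.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

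Jirak, M. and Wahl, M. (2024). Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. *Probab. Theory Related Fields* **190** 119–177.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Bootstrap confidence sets for spectral projectors of sample covariance. *Probab. Theory Related Fields* **174** 1091–1132.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9** 511–530.

Silin, I. and Fan, J. (2020). Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810.

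Stephan, L. and Zhu, Y. (2023). A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* **42** 2382–2412.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.

Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.

Zhou, Y., Yang, J. and Yao, F. (2025). Covariance test for discretely observed functional data: When and how it works? arXiv:2507.04962.
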